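# The Exact Complexity of Budgeted Opinion Dynamics with Varying Susceptibility to Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the L1-budgeted Opinion Susceptibility Problem, the resistances of the agents in a social network are modified, within a bound on the total change, to minimize the sum of equilibrium opinions. Lee proved that the problem is NP-hard. This paper determines how far that lower bound can be raised. Under the usual convergence assumption (an irreducible interaction matrix and one positive lower bound on a resistance), the exact decision problem is **complete for $\mathrm{NP}^{\mathrm{PosSLP}}$**, where PosSLP asks for the sign of an integer given by an arithmetic circuit. Hence the problem is in NP if and only if PosSLP is, and it is hard for the existential theory of the reals if and only if $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$. The hardness holds with Lee's innate opinions, initial resistances and bounds, on weighted directed networks whose interaction matrix is nearly uniform. On such networks, every optimal solution can also be forced to contain a rational affine image of any prescribed real algebraic number.

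## 1 Introduction

The L1-budgeted Opinion Susceptibility Problem has a combinatorial part, namely which agents receive budget, and a numerical part, namely how much each of them receives. Its known hardness comes from the first part alone. This paper measures the two parts together.

### 1.1 Background

Abebe et al. [1] introduced the optimization of resistances in the Friedkin–Johnsen model and showed that it is NP-hard when only a given number of agents may be modified. Chan et al. [2] solved the unbudgeted variant by local search. Its optimum is attained at a vertex of the box of admissible resistances.

Lee [3], and Chan and Lee [4], proved that the L1-budgeted variant is NP-hard. Their reduction perturbs the complete graph so slightly that an integral budget is best spent in whole units. Lee also designed a projected gradient algorithm, and the points it returned in experiments were usually vertices of the feasible region. Marumo et al. [5] gave a projected gradient method that converges to stationary points. None of these works places the L1-budgeted variant in NP.

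The immediate upper bound is $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals. Between NP and $\exists\mathbb R$ lies $\mathrm{NP}^{\mathrm{PosSLP}}$, which combines discrete guesses with exact unit-cost arithmetic [6]. It is open whether PosSLP, or even the comparison of a sum of square roots with an integer, lies in NP. The equality $\mathrm{NP}^{\mathrm{PosSLP}}=\exists\mathbb R$ is a conjecture of Miltzow [7].

### 1.2 Objectives

Three statements will be proven under the convergence assumption of Section 2.1.

1. The decision problem is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard (Theorem 3.7). This holds on $n+1$ agents even if only the interaction matrix and the threshold vary, and every entry of the matrix is within $n^{-2}$ of $1/(n+1)$.
2. Instances of this form can force any real algebraic number, up to a rational affine map, into every optimal solution (Corollary 3.8). In particular, no vertex need be optimal.
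3. The decision problem belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$ (Theorem 5.2), so the first statement is best possible.

The use of one stubborn agent and a perturbed complete graph comes from [3, 4]. Combining Newton's method with a separation bound is a known route to PosSLP upper bounds [6, 8]. The new ingredients are a constant-size gadget that computes cubes exactly, and an inequality that controls the budget near an optimum even when the Hessian is singular.

### 1.3 Outline

Section 2 fixes the model and the complexity class. Section 3 proves the lower bound. Section 4 studies the problem near an optimum, and Section 5 turns this into the upper bound. Section 6 concludes.

## 2 Preliminaries

This section gives the model, a formula for comparing two resistance vectors, and the decision problem. The product $x\circ y$ and the quotient $x/y$ of vectors are entrywise. Norms without a subscript are Euclidean or spectral.

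### 2.1 Opinion dynamics model studied

Agent $i$ has an innate opinion $s_i\in[0,1]$ and a resistance $\alpha_i\in[l_i,u_i]\subseteq[0,1]$. The interaction matrix $P$ is row-stochastic. Put $t=\mathbf 1-\alpha$ and $T=\mathrm{Diag}(t)$. The equilibrium and the objective are given by
$$z=(I-T)s+TPz,\qquad f(\alpha)=\mathbf 1^Tz .$$
As in [4], it is assumed throughout that **$P$ is irreducible and $l_i>0$ for some $i$**. Then $TP$ has spectral radius below 1 for every admissible $\alpha$.

A more general notation will be useful. For a real matrix $E$, vectors $r,c$, and a point $x$ with $X=\mathrm{Diag}(x)$ and $I-EX$ invertible, define $V,R,G,h$ by
$$V=c+E(x\circ V),\quad R=r+E^T(x\circ R),\quad G=(I-EX)^{-1}E,\quad h(x)=r^T(x\circ V).$$
The model is the case $E=P$, $r=\mathbf 1$, $c=Ps-s$, $x=t$. There $V=Pz-s$ and $f=\mathbf 1^Ts+h(t)$.

The next lemma is a form of the resolvent identity. It extends the derivative formulas of [2, 3].

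**Lemma 2.1 (Two-point formulas).** *Let $V',R'$ be the vectors at another such point $x'=x+\Delta$. They are the unique solutions of*
$$V'=V+G(\Delta\circ V'),\qquad R'=R+G^T(\Delta\circ R'),$$
*and*
$$h(x')-h(x)=R^T(\Delta\circ V')=R'^T(\Delta\circ V).$$
*In particular, $\nabla h=R\circ V$, and the Hessian of $h$ is $\mathrm{Diag}(R)\,G\,\mathrm{Diag}(V)$ plus its transpose.*

*Proof.* The defining equation of $V'$ reads $(I-EX)V'=c+E(\Delta\circ V')$. Multiplying by $(I-EX)^{-1}$ gives the first formula. The second is analogous.

Since $r=R-E^T(x\circ R)$ and $E(x'\circ V')=V'-c$, we have $h(x')=R^T(\Delta\circ V')+(x\circ R)^Tc$. The case $\Delta=0$ shows that the last term is $h(x)$. Exchanging $x$ and $x'$ gives the other expression. Substituting the first formula and expanding in $\Delta$ gives the derivatives. ∎

### 2.2 The decision problem and PosSLP

**Definition 2.2 (L1-budgeted problem).** Given rational $s,P,l,u$, an admissible rational $\alpha^{(0)}$, a rational budget $b>0$ and a rational threshold $\theta$, decide whether some $\alpha\in\prod_i[l_i,u_i]$ satisfies $\|\alpha-\alpha^{(0)}\|_1\le b$ and $f(\alpha)\le\theta$.

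A *straight-line program* starts from the value 1, and each further line adds, subtracts or multiplies two earlier lines. PosSLP asks whether the last value is positive. A PosSLP oracle also decides signs in programs with division, since numerators and denominators can be carried separately [6]. All reductions below are polynomial-time many-one reductions.

## 3 $\mathrm{NP}^{\mathrm{PosSLP}}$-hard L1-Budgeted Problem

The lower bound will be proven in three steps. First, a nearly uniform network is shown to simulate small influences of either sign. Second, signed influences are used to evaluate a straight-line program exactly. Third, Boolean switches select the program.

In this section, $O(\cdot)$ hides absolute constants, and $x\ll y$ means that $x/y$ is below a sufficiently small absolute constant.

**Definition 3.1 (Signed instance).** A *signed instance* of order $N$ consists of rational $E\in\mathbb Q^{N\times N}$, $r,c\in\mathbb Q^N$, $\tau\in\mathbb Q$, and a box $\prod_i[-\sigma_i,1-\sigma_i]$ with $\sigma_i\in\{0,\frac12\}$. A *solution* is a point of the box at which
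$$F(x):=h(x)-\mathbf 1^Tx-\tau\le0 .$$
The instance is *$\eta$-small* if $\tau$ and all entries of $E$, $r-\mathbf 1$ and $c-\mathbf 1$ have absolute value at most $\eta$.

The following lemma hides a signed instance inside the complete graph with self-loops.

**Lemma 3.2 (Embedding).** *From an $\eta$-small signed instance with $\eta\ll N^{-2}$, one can compute in polynomial time an L1-budgeted instance on $\{0\}\cup[n]$, $n=2N$, with*
$$s_i=\alpha_i^{(0)}=l_i=\begin{cases}1&i=0\\0&i\ne0\end{cases},\qquad u_i=1,\qquad b=\frac n2,\qquad \Big|P_{ij}-\frac1{n+1}\Big|\le\frac1{n^2}.\tag{1}$$
*The solutions of the signed instance are exactly the vectors $(1-\alpha_i-\sigma_i)_{i\in[N]}$ for which $\alpha$ is feasible and $f(\alpha)\le\theta$.*

*Proof.* We first normalize the instance. Let $\Sigma=\mathrm{Diag}(\sigma)$, $t=x+\sigma$, and
$$E'=(I+E\Sigma)^{-1}E,\qquad c'=(I+E\Sigma)^{-1}c,\qquad r'=(I+E^T\Sigma)^{-1}r .$$
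Then $V=c'+E'(t\circ V)$ and $r'^T(t\circ V)=r^T(x\circ V)+r'^T\Sigma c$. Thus the data $E',r',c'$ and $\tau'=\tau+r'^T\Sigma c-\mathbf 1^T\sigma$ give the same function $F$, now on $t\in[0,1]^N$.

With $D=\mathrm{Diag}(r')$, replacing $(E',r',c')$ by $(DE'D^{-1},\mathbf 1,Dc')$ does not change $h$. Finally, add $N$ slack coordinates with zero rows and columns and $r_i=c_i=1$. The function $F$ does not depend on them. Rename the resulting data $E,\mathbf 1,c,\tau$. Entrywise, $E=O(\eta)$, $c=\mathbf 1+O(N\eta)$ and $\tau=O(N^2\eta)$.

Define
$$\gamma=\frac1{N+1},\quad \vartheta=\gamma(N+\tau),\quad a=\frac{\mathbf 1-E\mathbf 1-\gamma c}{n-\vartheta},\quad Q=E+a\mathbf 1^T,\quad q=\gamma c-\vartheta a .$$
Then $Q\mathbf 1+q=\mathbf 1$, and every entry of $a$, $Q$ and $q$ is $\frac1{n+1}+O(\eta)$. Let $P_{ij}=Q_{ij}$ and $P_{i0}=q_i$ for $i,j\in[n]$, let row 0 be uniform, and set $\theta=1+\vartheta$.

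The opinions of the agents in $[n]$ satisfy $z=T(Qz+q)$. The vector $y=\gamma\,t\circ V$ satisfies
$$y=T(Ey+\gamma c)=T(Qy+q)+(\vartheta-\mathbf 1^Ty)\,Ta .$$
Subtracting and summing the coordinates gives
$$\vartheta-\mathbf 1^Tz=\big(1+\mathbf 1^T(I-TQ)^{-1}Ta\big)\big(\vartheta-\gamma h(t)\big).$$
The first factor is positive. Hence $f(\alpha)\le\theta$ if and only if $h(t)\le N+\tau$.

The budget constraint is $\mathbf 1^Tt\ge N$, and the two conditions together imply $F\le0$. Conversely, if $F\le0$, the slack coordinates can be chosen so that $\mathbf 1^Tt=N$, and then $h(t)\le N+\tau$. ∎

To compute exactly, we need a signed instance whose stationary points form a nonlinear curve. The source of such curves is the next identity.

**Lemma 3.3 (Six-term identity).** *Let $g,p_1,p_2,p_3$ be functions of $y$, where the $p_i$ do not vanish and $p_1+p_2+p_3=0$. Summing over the six pairs $(t,V)=(g/p_k,\;p_i/p_j)$ with $\{i,j,k\}=\{1,2,3\}$, we have*
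$$\sum\big(t(y')-t(y)\big)\Big(\frac{V(y')}{V(y)}-1\Big)=0\quad\text{for all }y,y'.\tag{2}$$

*Proof.* Use primes for values at $y'$. The number $W=(p_i'p_j-p_ip_j')^2$ is the same for all $i\ne j$. The two terms with a given $k$ add up to
$$\Big(\frac{g'}{p_k'}-\frac g{p_k}\Big)\frac{W}{p_ip_jp_i'p_j'}=\frac{W\,(g'p_k-gp_k')}{p_1p_2p_3\,p_1'p_2'p_3'} .$$
The sum over $k$ is zero. ∎

Equation (2) is unaffected by adding a constant to a function $t$ or by scaling a function $V$.

We will also use the elimination lemma of control theory [9, Lemma 3.1]: *if a symmetric matrix $\Psi$ is positive definite on $\ker\Gamma_1$ and on $\ker\Gamma_2$, then $\Psi+\Gamma_2^TY\Gamma_1+\Gamma_1^TY^T\Gamma_2$ is positive definite for some $Y$.*

**Lemma 3.4 (Cubing gadget).** *There are a rational $29\times29$ matrix $K$ and vectors $t(y),V(y)$ of rational functions, with $t(0)=0$ and $V(0)=\mathbf 1$, having the following properties.*

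1. *$K(t\circ V)=V-\mathbf 1$, $\;K^T(t/V)=\mathbf 1/V-\mathbf 1$, and $\mathbf 1^T(t\circ V)=\mathbf 1^Tt$.*
2. *Two coordinates, the inputs, have $t_i=y,\ y^2$. Three others, the outputs, have $t_i=y,\ y^2,\ y^3$. These five have $V_i=1$.*
3. *The matrix $K_0$ obtained by deleting the input rows and columns has $K_0+K_0^T$ positive definite.*

*Proof.* Apply Lemma 3.3 with $(p_1,p_2,p_3)=(1+p,1-p,-2)$ four times. For type I, take $p=y/j$ with $j=1,2,3$ and $g=-Mp^2$, where $M$ is a large integer. For type II, take $p=(y^3-7y)/6$ and $g=-1$. After normalization, the pairs are as follows.

| $V$ | $t$ in type I | $t$ in type II |
|---|---|---|
| $\big(\frac{1+p}{1-p}\big)^{\pm1}$ | $Mp^2/2$ | $0$ |
| $(1-p)^{\pm1}$ | $-Mp^2/(1+p)$ | $p/(1+p)$ |
| $(1+p)^{\pm1}$ | $-Mp^2/(1-p)$ | $-p/(1-p)$ |

Add the five coordinates of property 2. Equation (2) holds for the sum over all 29 coordinates.

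In type II, $6(1+p)=(y-1)(y-2)(y+3)$ and $6(1-p)=-(y+1)(y+2)(y-3)$. By partial fractions, all coordinates of $t\circ V$, $t/V$, $V-\mathbf 1$ and $\mathbf 1/V-\mathbf 1$ are therefore rational linear combinations of the nine independent functions
$$\phi=\Big(y,\ y^2,\ y^3,\ \big(\tfrac1{1\pm y/j}-1\big)_{j=1,2,3}\Big).$$
Write
$$t\circ V=Z_1\phi,\quad V-\mathbf 1=B_1\phi,\quad t/V=Z_2\phi,\quad \mathbf 1/V-\mathbf 1=B_2\phi .$$
Setting $y=0$ or $y'=0$ in (2) gives $\mathbf 1^T(t\circ V)=\mathbf 1^Tt=\mathbf 1^T(t/V)$. With these, (2) becomes
$$Z_2^TB_1=B_2^TZ_1 .\tag{3}$$

Next consider the quadratic form $(Z_1X)^T(B_1X)$ on vectors $X\in\mathbb R^9$ with $X_1=X_2=0$. Let $m_j$ and $n_j$ be the coordinates of $X$ belonging to $1/(1-y/j)$ and $1/(1+y/j)$. In the $j$-th family of type I, the first row of the table contributes $2M(m_j^2+n_j^2)$. The other two rows contribute $-M(m_j+n_j)^2/2$ together. Their sum is at least $M(m_j^2+n_j^2)$.

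The contribution of type II does not depend on $M$. When all $m_j,n_j$ vanish, only the coordinates with $V=1\pm p$ contribute, and each gives $(X_3/6)^2$. Hence, for large $M$, the form is positive definite on $\{X_1=X_2=0\}$.

Let $\Pi$ be the coordinate projection onto the inputs. Since $(Z_1X)^T\Pi Z_1X=X_1^2+X_2^2$, there is an integer $M'$ such that, with $\tilde B_i=B_i+M'\Pi Z_i$, the form $(Z_1X)^T\tilde B_1X$ is positive definite on all of $\mathbb R^9$. The form $(Z_2X)^T\tilde B_2X$ is the same, because $V\mapsto1/V$ permutes the pairs and fixes the inputs. Equation (3) also holds for $\tilde B_1,\tilde B_2$.

In particular, each $Z_i$ has full column rank. Let $Z_i^+=(Z_i^TZ_i)^{-1}Z_i^T$ and $\Gamma_i=I-Z_iZ_i^+$. By (3), the matrix
$$K_1=\tilde B_1Z_1^++(Z_2^+)^T\tilde B_2^T\Gamma_1$$
satisfies $K_1Z_1=\tilde B_1$ and $K_1^TZ_2=\tilde B_2$. So $K_1+K_1^T$ is positive definite on the range of $Z_i$, which is $\ker\Gamma_i$, for $i=1,2$.

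By the elimination lemma, some $\tilde K=K_1+\Gamma_2^TY\Gamma_1$ has positive definite symmetric part. This is an open condition, so $Y$ can be taken rational. The matrix $\tilde K$ satisfies the same two equations as $K_1$, and $K=\tilde K-M'\Pi$ has all the required properties. ∎

The gadgets will now be wired together, with the outputs of all of them feeding the inputs of each.

**Lemma 3.5 (Encoding a quadratic system).** *Let $q_1,\dots,q_m$ be rational polynomials of degree at most 2 in $m$ variables, each with coefficients of total absolute value at most 2. Let $\mathcal I\subseteq[m]$. There is an $N_0=O(m^3)$, depending only on $m$, such that the following holds for every positive rational $\lambda\ll1/N_0$. Suppose*
$$y^*=\lambda^2q(y^*),\qquad\|y^*\|_\infty\le2\lambda^2 .$$
*From $q,\mathcal I,\lambda$ one can compute in polynomial time an $O(\lambda)$-small signed instance of order $N_0$, whose box depends only on $m$ and $\mathcal I$, such that:*

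- *if $y_k^*<0$ for some $k\in\mathcal I$, there is no solution;*
- *otherwise there is exactly one solution, and every $y_k^*/\lambda$ is among its coordinates.*

*If $1/\lambda$ and the coefficients of $q$ are integers, then all data are integer multiples of $\lambda^5/D_0$, for an absolute integer $D_0$.*

*Proof.* Use one gadget for each linear form $\ell$ that is a sum of one, two or three variables, with repetition allowed. Evaluate it at $y=\ell(y^*)$. Let $t^*,V^*\in\mathbb R^{N_0}$ collect the non-input coordinates of all gadgets, and let $\iota$ collect the input values. Let $\mathbf K$ and $\mathbf K_0$ be the corresponding block-diagonal matrices, with the inputs listed last.

The identities
$$2ab=(a+b)^2-a^2-b^2,$$
$$6abc=(a+b+c)^3-(a+b)^3-(b+c)^3-(a+c)^3+a^3+b^3+c^3$$
express every polynomial of degree at most 3 as an affine combination of the $\ell,\ell^2,\ell^3$. At $y^*$ we have $\ell=\lambda^2\ell(q)$ and $\ell^2=\lambda^2\,\ell\cdot\ell(q)$, and the right-hand sides have degree at most 3. Hence
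$$\iota=\lambda^2(g+Lt^*),$$
where $g$ and $L$ are computable from $q$, have entries $O(1)$, and $L$ is supported on the output columns. For integral $q$, their entries are multiples of $1/6$.

Put $J=\binom{I}{\lambda^2L}$ and $j=\binom{0}{\lambda^2g}$, and define
$$E=\lambda J^T\mathbf KJ,\qquad c=\mathbf 1+J^T\mathbf Kj,\qquad r=\mathbf 1+J^T\mathbf K^Tj,\qquad\tau=-j^T\mathbf Kj/\lambda .$$
Give the output $y$ of the gadget $\ell=y_k$ the interval $[0,1]$ when $k\in\mathcal I$. Give all other coordinates $[-\frac12,\frac12]$. Since $\lambda^2L$ has row and column sums of absolute values $O(\lambda)$, the instance is $O(\lambda)$-small. The statement on denominators is immediate.

Inputs and outputs have $V_i=1$, so Lemma 3.4 gives
$$\mathbf K\big(J(t^*\circ V^*)+j\big)=\binom{V^*-\mathbf 1}{0},\qquad \mathbf K^T\big(J(t^*/V^*)+j\big)=\binom{\mathbf 1/V^*-\mathbf 1}{0}.$$
Multiplying by $J^T$ shows that $V=V^*$ and $R=\mathbf 1/V^*$ at the point $x^*=t^*/\lambda$. By Lemma 2.1, $\nabla F(x^*)=R\circ V-\mathbf 1=0$.

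Multiplying the first equation by $j^T$ gives $j^T\mathbf KJ(t^*\circ V^*)=-j^T\mathbf Kj$. Together with $\mathbf 1^T(t^*\circ V^*)=\mathbf 1^Tt^*$, this yields $F(x^*)=0$.

On $[-1,1]^{N_0}$, the vectors $V$ and $R$ are $\mathbf 1+O(\lambda)$ entrywise, and $G=\lambda(\mathbf K_0+O(\lambda))$ in spectral norm. The Hessian of $F$ is thus $\lambda(\mathbf K_0+\mathbf K_0^T+O(\lambda))$, which is positive definite. So $x^*$ is the only point of this cube with $F\le0$. Since $\|x^*\|_\infty=O(\lambda)$, it lies in the box exactly when $y^*_k\ge0$ for all $k\in\mathcal I$. ∎

The last ingredient lets a satisfying assignment choose the data. Index rows and columns by $\{0\}\cup[N]$, and call $\begin{pmatrix}-\tau&r^T\\c&E\end{pmatrix}$ the *bordered matrix* of an instance.

**Lemma 3.6 (Switching).** *Let $\varphi$ be a CNF formula in $\beta_1,\dots,\beta_p$. For $\beta\in\{0,1\}^p$, let $\mathcal S(\beta)$ be the signed instance of order $N_0$, with a fixed box, whose bordered matrix is*
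$$\begin{pmatrix}0&\mathbf 1^T\\\mathbf 1&0\end{pmatrix}+\sum_k\beta_k\,g_k\,e_{i_k}e_{j_k}^T,\qquad|g_k|\le\mu^4 .$$
*Let $N$ be $N_0+4p$ plus the number of literal occurrences in $\varphi$, and let $0<\mu\ll N^{-3}$. One can compute in polynomial time an $O(N\mu)$-small signed instance of order $N$ that has a solution if and only if $\mathcal S(\beta)$ has one for some $\beta$ satisfying $\varphi$.*

*Proof.* Build a conflict graph, as in Karp's reduction [10]. It has two copies of the clique $\{\beta_k,\neg\beta_k\}$ for each variable, one clique of literals for each clause, and edges between contradictory literals. Let $\kappa$ be the number of cliques.

Each vertex $v$ becomes a new coordinate $y_v\in[0,1]$. Call $y$ *valid* if it is the indicator vector of an independent set of size $\kappa$. The assignments read from valid vectors are exactly those satisfying $\varphi$. The multilinear polynomial
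$$\pi(y)=\kappa-\sum_vy_v+2\sum_{\{v,w\}\text{ edge}}y_vy_w$$
is 0 at valid vectors and at least 1 at all other 0/1 vectors.

First take $E_{vw}=E_{wv}=3\mu$ for each edge, $c_v=1-\mu$ for each vertex, and $\tau=-\kappa\mu$. All other entries of $E$ are 0, and all other entries of $r,c$ are 1. The Neumann series has nonnegative terms, so the resulting function $F_0(x,y)$ is at least $\mu\pi(y)$. It equals 0 for valid $y$.

Now let $v_+,v_-$ be the two copies of the literal $\beta_k$ in its variable cliques. In the bordered matrix, add $\pm\mu^2$ at position $(i_k,v_\pm)$ and $\pm g_k/(2\mu^2)$ at position $(v_\pm,j_k)$. Do this for all $k$, and call the new function $F$.

For valid $y$, the chosen vertices are pairwise non-adjacent. Eliminating $V_v$ for a chosen vertex $v$ adds the product of column $v$ and row $v$ to the bordered matrix on $\{0\}\cup[N_0]$. The pair $v_\pm$ adds $2(1-\mu)e_0e_0^T+g_ke_{i_k}e_{j_k}^T$, and any other chosen vertex adds $(1-\mu)e_0e_0^T$. As $\kappa\mu+\kappa(1-\mu)-\mathbf 1^Ty=0$, the function $F(\cdot,y)$ is exactly that of $\mathcal S(\beta)$. It remains to show that any solution can be made valid.

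The data of $F$ and $F_0$ differ by $O(\mu^2)$ entrywise, so their vectors $V$ and $R$ differ by $O(N\mu^2)$. By Lemma 2.1, $F_1=F-F_0$ is Lipschitz in the maximum norm with constant $O(N^2\mu^2)<\mu/(N+1)$. Also $F_1(0)=0$. Therefore $F(x,y)\le0$ implies $\pi:=\pi(y)<1/(N+1)$.

Round the coordinates of $y$ independently. The result is invalid with probability at most $\pi$. No two valid vectors differ in a single coordinate, so $\min(y_v,1-y_v)\le\pi$ for every $v$. The nearest 0/1 vector $\bar y$ is then drawn with probability at least $1-N\pi>\pi$, so it is valid. Finally,
$$F(x,\bar y)=F_1(x,\bar y)\le F_1(x,y)+\mu\pi\le F(x,y)\le0 .\qquad∎$$

The lower bound now follows by combining these lemmas.

**Theorem 3.7.** *The L1-budgeted problem is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard, even for instances of the form (1).*

*Proof.* Fix a nondeterministic polynomial-time machine with a PosSLP oracle, and an input. A *guess* lists the nondeterministic choices and the oracle answers.

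**Reduction Construction.** From a guess, one can compute in polynomial time a straight-line program with values $v_1=1,v_2,\dots,v_d$ and some designated lines. These are all nonnegative exactly when the run accepts and all answers are correct. Indeed, a query with value $v$ contributes the line $v-1$ or $-v$, according to its guessed answer, and a rejecting run contributes $-1$. By padding, $d$ and the designated positions do not depend on the guess.

Let $\mu=2^{-L}$, $\lambda=\mu^5$ and $\delta=\lambda^2$. We scale the program layer by layer, in the manner of [11]. Introduce variables $y_{a,k}$ for $1\le k\le a\le d$, with
$$y_{1,1}=\delta,\qquad y_{a+1,k}=\delta\,y_{a,1}y_{a,k}\quad(k\le a).$$
If $v_{a+1}=v_i\pm v_j$, put $y_{a+1,a+1}=\delta\,y_{a,1}(y_{a,i}\pm y_{a,j})$. If $v_{a+1}=v_iv_j$, put $y_{a+1,a+1}=\delta\,y_{a,i}y_{a,j}$. By induction, the solution is $y^*_{a,k}=\delta^{2^a-1}v_k$, and $|y^*_{a,k}|\le\delta$.

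Apply Lemma 3.5, with $\mathcal I$ the designated lines in layer $d$. For each guess this gives a signed instance whose order and box are independent of the guess. Each entry of $E$, $r-\mathbf 1$, $c-\mathbf 1$ and $\tau$ is an integer multiple of $\lambda^5/D_0$ of absolute value at most $\mu^4$. Write that integer as a difference of two binary numbers.

These bits are computable from the guess in polynomial time. The Cook–Levin construction gives a CNF formula $\varphi$ whose satisfying assignments consist of a guess, the corresponding bits, and auxiliary values. This is the setting of Lemma 3.6, with $g_k=0$ for every variable that is not one of the bits.

The resulting order $N$ is polynomial in $L$ and the input length. So some $L$ logarithmic in the input length gives $\mu\ll N^{-3}$. Apply Lemma 3.6 and then Lemma 3.2.

**Forward Direction.** If the machine accepts, some guess makes all designated lines nonnegative. Its signed instance has a solution by Lemma 3.5. By Lemmas 3.6 and 3.2, some feasible $\alpha$ has $f(\alpha)\le\theta$.

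**Backward Direction.** If such an $\alpha$ exists, Lemmas 3.2 and 3.6 give a guess whose signed instance has a solution. By Lemma 3.5, its designated lines are nonnegative, so the machine accepts. ∎

The same construction shows how far an optimum can be from having the form of a vertex. Under (1), all vertices of the feasible region are 0/1 vectors.

**Corollary 3.8 (Arbitrary algebraic numbers).** *For every real algebraic number $\xi$, there is an instance of the form (1) in which every optimal $\alpha$ has a coordinate $a+a'\xi$ with $a,a'\in\mathbb Q$ and $a'\neq0$.*

*Proof.* Let $\xi$ have degree $m$, and put $y=\xi-\xi_0$ for a rational $\xi_0$ near $\xi$. Expanding the minimal polynomial at $\xi_0$ gives $y=a_0+\sum_{j=2}^ma_jy^j$ with rational coefficients. Since $\xi$ is a simple root, $a_0\to0$ and the other $a_j$ stay bounded as $\xi_0\to\xi$. The numbers $y_k=My^k$ satisfy
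$$y_1=Ma_0+\sum_{j\ge2}a_jy_1y_{j-1}/M,\qquad y_k=y_1y_{k-1}/M\quad(2\le k\le m).$$
Fix $\lambda\ll N_0^{-2}$, then a large integer $M$, and then $\xi_0$ close enough to $\xi$. Lemma 3.5 applies with $\mathcal I=\emptyset$. By Lemma 3.2, every optimal $\alpha$ has the coordinate $\frac12-M(\xi-\xi_0)/\lambda$. ∎

## 4 Properties of the Problem near an Optimum

The upper bound will exchange the roles of the two constraints: the objective is fixed at $\theta$ and the budget is minimized. The difficulty is that the Hessian at a minimizer may be singular, or may have doubly exponentially small eigenvalues. This section shows that the higher-order terms are then just as small.

Let $n$ now denote the number of agents. Call a quantity *moderate* if its absolute value is at most $2^{\mathrm{poly}}$, where poly is a fixed polynomial in the input length. The matrix $(I-TP)^{-1}$ is nonnegative and entrywise largest at $\alpha=l$. Hence $G$ and $R$ have moderate entries, and $R\ge\mathbf 1$, for all admissible $\alpha$.

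### 4.1 The cheapest solution

Assume that $f(\alpha^{(0)})>\theta$ and that $f(\alpha)\le\theta$ for some admissible $\alpha$. Let $b^*$ be the least *cost* $\|\alpha-\alpha^{(0)}\|_1$ of such a vector, and let $\alpha^*$ be the lexicographically smallest minimizer. Then $f(\alpha^*)=\theta$, since otherwise we could move towards $\alpha^{(0)}$.

Call agent $i$ *partial* if the distance $d_i$ from $\alpha_i^*$ to $\{l_i,\alpha_i^{(0)},u_i\}$ is positive.

**Lemma 4.1 (Separation).** *There is a number $L$, given by a fixed polynomial in the input length, such that each of $|b^*-b|$ and $d_i$ is either zero or at least $2^{-2^L}$.*

*Proof.* With variables for equilibria and absolute values, each of these numbers is the unique solution of a polynomial-size first-order formula of degree 2 with two quantifier blocks. For a fixed number of blocks, quantifier elimination produces integer polynomials of singly exponential degree and bit size [12, Theorem 14.16]. The number is a root of one of these that is nonzero. Cauchy's root bound gives the claim. ∎

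Suppose that there are partial agents. Label them $0,1,\dots,k$, with $d_0$ the largest distance, and keep all other resistances fixed. Let $\varepsilon_i$ be the sign of $\alpha_i^*-\alpha_i^{(0)}$. If $t$ moves from $t^*=\mathbf 1-\alpha^*$ by $\Delta$, where $|\Delta_i|\le d_i$, then the vector stays admissible and costs $b^*-\sum_i\varepsilon_i\Delta_i$.

Below, $V,R,G$ are evaluated at $t^*$. Every partial agent has $V_i\ne0$. Otherwise, by Lemma 2.1, changing $t_i$ alone would leave $f$ unchanged, and the cost could be reduced. Lagrange multipliers therefore give a number $\nu\neq0$ with $R_iV_i=\nu\varepsilon_i$ for all partial $i$. The matrix on the partial agents defined by
$$B_{ij}=\varepsilon_jG_{ij}\frac{V_j}{V_i}=\varepsilon_iG_{ij}\frac{R_i}{R_j}$$
has moderate entries, by the second expression.

### 4.2 Two parametrizations of the level set

For $\xi\in\mathbb R^k$, put $\zeta=\sum_{i=1}^kd_i\xi_i(e_i-e_0)$, so that $\mathbf 1^T\zeta=0$. Choose $\varrho>0$, with $1/\varrho$ moderate, so that $\|\xi\|\le\varrho$ implies
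$$|\zeta_i|\le d_i/4,\qquad|(B\zeta)_i|,\ |(B^T\zeta)_i|\le1/(20n).$$
Define a function $H$ and a symmetric matrix $S$ by
$$H(\xi)=-\sum_{i=0}^k\frac{\zeta_i}{1+(B\zeta)_i},\qquad\xi^TS\xi=\zeta^TB\zeta .$$
Then $H(\xi)=\xi^TS\xi+O(\|\xi\|^3)$ as $\xi\to0$, and $\|S\|$ is moderate.

The next lemma is the key to the upper bound. It compares a move described through $V$ with an opposite move described through $R$.

**Lemma 4.2 (Reflection inequality).** *Let $\|\xi\|\le\varrho$. The move $\Delta_i=\varepsilon_i\zeta_i/(1+(B\zeta)_i)$ leads to an admissible vector with $f=\theta$, cost $b^*+H(\xi)$, and $V_i'=V_i(1+(B\zeta)_i)$ for partial $i$. Moreover,*
$$0\le H(\xi)\le4\|\xi\|\,\|S\xi\| .$$

*Proof.* Extend $\zeta$ by zeros to all agents. The vector $V'=V+G(\varepsilon\circ\zeta\circ V)$ has the stated coordinates, so $\Delta\circ V'=\varepsilon\circ\zeta\circ V$. By Lemma 2.1, it is the vector at $t^*+\Delta$, and $f$ changes by
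$$R^T(\Delta\circ V')=\nu\,\mathbf 1^T\zeta=0 .$$
The cost is $b^*+H(\xi)$, and hence $H(\xi)\ge0$.

Let $g=(B+B^T)\zeta$ and $\omega=-\zeta/(1+g_0)$. Consider the move $\Delta_i=\varepsilon_i\omega_i/(1+(B^T\omega)_i)$, which also satisfies $|\Delta_i|\le d_i$. The same argument with $R'$ in place of $V'$ gives $R_i'=R_i(1+(B^T\omega)_i)$. So $f$ changes by $R'^T(\Delta\circ V)=\nu\,\mathbf 1^T\omega=0$. The change in cost must again be nonnegative:
$$H':=\sum_{i=0}^k\frac{\zeta_i}{1+g_0-(B^T\zeta)_i}\ge0 .$$
Adding the two changes gives
$$H(\xi)\le H(\xi)+H'=\sum_{i=1}^k\frac{\zeta_i\,(g_i-g_0)}{\big(1+(B\zeta)_i\big)\big(1+g_0-(B^T\zeta)_i\big)} .$$
Each denominator is at least $\frac12$, and $d_i(g_i-g_0)=2(S\xi)_i$. The Cauchy–Schwarz inequality completes the proof. ∎

In particular, $S$ is positive semidefinite.

### 4.3 Approximation by the quadratic part

Bounds on $H$ will be converted into bounds on its derivatives by Markov's inequality: a polynomial $p$ of degree $d$ satisfies $\max|p'|\le d^2\max|p|$ on $[-1,1]$.

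**Lemma 4.3 (Derivatives along segments).** *There is a $C=\mathrm{poly}(n)$ with the following property. Subtract from $H$ any polynomial of degree at most 2, and restrict the result to a segment in $\{\|\xi\|\le\varrho\}$, parametrized affinely by $[-1,1]$. The resulting function $\psi$ satisfies $\max|\psi^{(j)}|\le C\max|\psi|$ for $j\le3$.*

*Proof.* The function $\psi$ is a polynomial of degree at most $n+2$ divided by $\prod_i(1+(B\zeta)_i)$. The denominator has degree at most $n$ and takes values in $[\frac12,2]$. Apply Markov's inequality to both polynomials and use the quotient rule. ∎

**Lemma 4.4 (Relative error of the quadratic part).** *There is a moderate $C'$ such that, for $\|\xi\|\le\varrho/2$,*
$$|H(\xi)-\xi^TS\xi|\le C'\,\|\xi\|\;\xi^TS\xi .$$

*Proof.* Let $a_1,\dots,a_k$ be orthonormal eigenvectors of $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge0$. Let $\xi_{>m}$ be the projection of $\xi$ onto the span of $a_{m+1},\dots,a_k$. Consider $\psi(x)=H(\xi_{>m}+xa_m)$ for $|x|\le\varrho/2$.

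Lemma 4.2 gives $0\le\psi\le4\varrho^2\lambda_m$. Lemma 4.3 then gives $|\psi''|\le16C\lambda_m$. Consequently,
$$\psi(x)\le\psi(x)+\psi(-x)\le2\psi(0)+16C\lambda_mx^2 .$$
Applying this for $m=1,\dots,k$ yields $H(\xi)\le2^{k+4}C\,\xi^TS\xi$.

Now let $\|v\|=\varrho/2$. By Lemma 4.3, the third derivative of $x\mapsto H(xv)$ on $[-1,1]$ is at most $2^{k+4}C^2\,v^TSv$ in absolute value. Taylor's theorem gives the claim with $C'=2^{k+4}C^2/\varrho$. ∎

## 5 Staged Newton Algorithm

Based on Lemma 4.4, a polynomial number of arithmetic operations will be shown to approach the cost $b^*$ with doubly exponential accuracy. The algorithm receives a polynomial number of guessed bits.

### 5.1 The main algorithm

The guess contains the partial agents in a suitable order, their signs, the resistances of the other agents, and a number of stages. It also contains a starting point $\tilde t$ with $|\tilde t_i-t_i^*|\le\eta d_i$ for all $i$, where $1/\eta$ is a moderate number fixed below.

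Such a point has a short description. For a partial agent, $t_i^*$ is an input-size rational plus or minus $d_i$. By Lemma 4.1, $d_i$ is approximated to relative error $\eta$ by a floating-point number whose mantissa and exponent have polynomially many bits. Repeated squaring computes this number.

The algorithm works with the coordinates $p=(t-\tilde t)\circ V(t)$, which vanish outside the partial agents. Lemma 2.1 at the point $\tilde t$ gives
$$V(t)=\tilde V+\tilde Gp,\qquad h(t)=h(\tilde t)+\tilde R^Tp .$$
Given $p_1,\dots,p_k$, the equation $f=\theta$ therefore determines $p_0$, then $V(t)$, and then $t_i=\tilde t_i+p_i/V_i(t)$. With the guessed signs, the cost becomes a rational function $\mathcal C(p_1,\dots,p_k)$. This function, its gradient and its Hessian can be evaluated with polynomially many arithmetic operations.

> **Algorithm 1: Staged Newton**
>
> **Input:** the instance, the guess, and an iteration count $J$.
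>
> **Output:** a resistance vector.
>
> 1. Set $p_1=\dots=p_k=0$.
> 2. For $m=1,2,\dots$ up to the guessed number of stages, perform $J$ Newton steps on $\mathcal C$ in the variables $p_1,\dots,p_m$, keeping the others fixed.
> 3. Return the corresponding $\alpha$.

### 5.2 Convergence

**Lemma 5.1 (Doubly exponential accuracy).** *For some polynomially bounded $J$ and some guess, Algorithm 1 returns an admissible vector with $f=\theta$ and cost less than $b^*+2^{-2^L}$.*

*Proof.* We first change coordinates. This is done only in the analysis, using the affine invariance of Newton's method.

Put $o_i=\varepsilon_i(t_i^*-\tilde t_i)/d_i$, so that $|o_i|\le\eta$. By Lemma 4.2,
$$\frac{p_i}{\varepsilon_id_iV_i}-o_i=\xi_i+o_i(B\zeta)_i=:v_i\qquad(1\le i\le k).$$
For small $\eta$, the linear map $\xi\mapsto v$ is within $\frac12$ of the identity. The starting point has $\|v\|\le n\eta$.

Order the agents $1,\dots,k$ by Cholesky elimination with the largest diagonal pivot, applied to the quadratic part of $H$ in the coordinates $v$. This part becomes
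$$S(w)=\sum_{m}\gamma_m^2w_m^2,\qquad w_m=v_m+\sum_{j>m}c_{mj}v_j,$$
where $|c_{mj}|\le1$ and $\gamma_1\ge\dots\ge\gamma_k\ge\gamma_{k+1}:=0$. The map $v\mapsto w$ and its inverse have moderate norm. Fixing $p_{m+1},\dots,p_k$ is the same as fixing $w_{>m}=(w_{m+1},\dots,w_k)$.

Hence there is a moderate $\Lambda\ge C$, independent of $\eta$, with three properties:

- $\gamma_1\le\Lambda$, and the starting point has $\|w\|\le\Lambda\eta$;
- the ball $\|w\|\le1/\Lambda$ lies within $\|\xi\|\le\varrho/2$;
- on that ball, $|H-S|\le\Lambda\|w\|S(w)$, by Lemma 4.4.

Set $\rho=1/(1000\Lambda^2)$ and take $\eta\le\rho/(3\Lambda)$. If $k=0$ or $\gamma_1=0$, the starting point already has cost $b^*$. Otherwise, we maintain the following invariant at the beginning of stage $m$:
$$\gamma_m>0,\qquad S(w)\le\gamma_m^2\rho^2 .$$
It holds for $m=1$. Also $\|w_{>m}\|\le\rho/3$, because these coordinates have not yet moved.

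In stage $m$, rescale by $X_i=\gamma_iw_i/\gamma_m$ for $i\le m$. The stage starts with $\|X\|\le\rho$, and
$$H/\gamma_m^2=\|X\|^2+\text{constant}+\mathcal R(X),\qquad \mathcal R=(H-S)/\gamma_m^2 .$$
For $\|X\|\le4\rho$ we have $\|w\|\le5\rho$ and $S(w)\le17\gamma_m^2\rho^2$. So $|\mathcal R|\le85\Lambda\rho^3$ there.

Apply Lemma 4.3 to segments of half-length $\rho$. On $\|X\|\le3\rho$, the $j$-th derivative of $\mathcal R$ in any unit direction is at most $\rho^{2-j}/10$ in absolute value, for $j=1,2,3$. Thus the Hessian of $H/\gamma_m^2$ is at least $1.9I$. By polarization, it is Lipschitz with constant $1/(2\rho)$.

Let $X^*$ minimize $H$ on this ball. Comparison with $X=0$ gives $\|X^*\|^2\le\rho\|X^*\|/10$. So $\|X^*\|\le\rho/10$, and $X^*$ is a stationary point. The standard estimate for a Newton step $X\mapsto X^+$ gives
$$\|X^+-X^*\|\le\frac{\|X-X^*\|^2}{7\rho}.$$
The initial distance is at most $1.1\rho$. Hence all iterates stay in the ball, and after $J$ steps the distance is at most $2^{-2^J}$.

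Throughout this region, $S/2\le H\le3S/2$. At the point $w^*$ corresponding to $X^*$,
$$S(w^*)\le2H(w^*)\le2H(0,w_{>m})\le3S(0,w_{>m})\le\gamma_{m+1}^2\rho^2/3 .$$
The stage therefore ends with
$$\sqrt{S(w)}\le\tfrac23\gamma_{m+1}\rho+\gamma_m2^{-2^J}.$$

If $\gamma_m2^{-2^J}\le\gamma_{m+1}\rho/3$, the invariant holds for stage $m+1$. Otherwise we stop, which happens at the latest when $m=k$. In that case $\sqrt{S(w)}\le3\gamma_m2^{-2^J}$, so $H\le14\Lambda^2\,4^{-2^J}$. This is below $2^{-2^L}$ for a polynomially bounded $J$. Admissibility and $f=\theta$ follow from Lemma 4.2. ∎

### 5.3 The upper bound

**Theorem 5.2.** *Under the assumption of Section 2.1, the L1-budgeted problem is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete.*

*Proof.* Hardness is Theorem 3.7, whose instances have $P$ positive and $l_0=1$.

For membership, accept at once if $f(\alpha^{(0)})\le\theta$. Otherwise, guess a polynomial-size straight-line program with division that computes a vector $\alpha$. Using the oracle, check that no division by zero occurs, that $\alpha$ is admissible, that $f(\alpha)\le\theta$, and that
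$$\|\alpha-\alpha^{(0)}\|_1<b+2^{-2^L}.$$
Gaussian elimination and repeated squaring perform these checks with polynomially many operations.

If the checks succeed, then $b^*<b+2^{-2^L}$, and Lemma 4.1 gives $b^*\le b$. Conversely, suppose $b^*\le b$. If there is no partial agent, $\alpha^*$ itself has polynomial bit size and passes the checks. Otherwise, the operations of Algorithm 1 form a suitable program by Lemma 5.1. ∎

Since PosSLP reduces to its complement through $v\mapsto1-v$, it lies in NP exactly when $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. Hence the L1-budgeted problem is NP-complete if and only if PosSLP is in NP. Since $\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\exists\mathbb R$, the problem is $\exists\mathbb R$-hard if and only if these two classes coincide.

## 6 Conclusion

The NP-hardness of the L1-budgeted Opinion Susceptibility Problem can be strengthened to $\mathrm{NP}^{\mathrm{PosSLP}}$-hardness, and under the usual convergence assumption this is its exact complexity. The perturbations of the loopless complete graph used in [3] have optimal solutions at vertices. In contrast, perturbations of the complete graph with self-loops can evaluate arithmetic circuits and can force arbitrary algebraic numbers into the optimum. The upper bound holds because the two parametrizations of a level set prevent the higher-order terms from dominating the Hessian at an optimum.

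The results concern exact optimization, and the hard networks are weighted and directed. Whether the same lower bound holds for symmetric interaction matrices remains open.
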